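# Quantile networks for multivariate distributions: conditional moments save exactly one channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks that learn a continuous function of a distribution on $[0,1]^d$, $d\ge2$. Their inputs are quantiles of $m$ fixed continuous real functions, called channels, and the means of a fixed continuous map $h$ into $\mathbb R^q$ above these quantiles. We find the least $m$ for which such a network can be universal. It is $2d$ if $h$ is constant on no nonempty open set, and $2d+1$ otherwise. Thus one conditional moment removes one channel, and no finite number of them removes a second. In dual terms, Kolmogorov superpositions with finitely many fixed continuous weights can be dense with $2d$ fixed continuous inner functions, one fewer than exact representation requires, and never with $2d-1$. The lower bounds hold on every compact metric space of finite dimension $d\ge2$.

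## 1 Introduction

Mean-field games and control lead to functions whose argument is a probability distribution. A neural network sees only finitely many features of this argument. Pham and Warin [10] used bin weights and learned expectations. Warin [15] used quantiles and moments, proved a universal approximation theorem for each, and found numerically that in dimension one a mixture of the two is the most reliable.

His quantile theorem is one-dimensional. In higher dimension he proposes quantiles or superquantiles of several real functions of the sample. We call these functions *channels*. Each channel costs one sort of the sample, so two questions arise: how many channels are needed, and can moments replace some of them?

By duality these are questions about superpositions, for which the following is known.

- Kolmogorov [7] found $2d+1$ continuous functions $\phi_i$ such that every $f\in C([0,1]^d)$ equals some $\sum g_i\circ\phi_i$. Ostrand [9] extended this to compact metric spaces.
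- Sternfeld [12] proved that $2d$ functions never give such an *exact* representation when $d\ge2$; see also Levin [8]. His argument shows that the $g_i$ cannot stay bounded, which does not exclude density.
- Vitushkin and Henkin [14] allowed fixed continuous weights in front of the terms. They proved non-density when the inner functions are $C^1$.

For sets with a fixed number of points, bounds on the size of sorting and pooling layers are given in [1, 13].

We treat density with arbitrary continuous weights and inner functions. For $d\ge2$ we show that:

- on the cube, $2d$ channels suffice as soon as we add the conditional mean of one function that is nowhere locally constant, for example one coordinate;
- $2d-1$ channels never suffice, whatever finite family of conditional moments is added;
- the saving is real: without conditional moments, $2d$ channels never suffice.

The upper bound starts from Kolmogorov's coverings and Kahane's category argument [5], and replaces the missing channel by a variance identity. The lower bounds take from Sternfeld the idea of prescribing $d$ channels at once. Our use of the Borsuk–Ulam theorem to force sign changes is classical in the theory of widths [11].

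Section 2 defines the networks and states the result. Section 3 gives the network with $2d$ channels, and Section 4 gives the lower bounds.

**Notations.** We write $\mathcal K=[0,1]^d$, and $\mathcal P(\mathcal K)$ for its probability measures with the distance $\mathcal W_2$. The image of a measure is $\phi_\#\mu$, and $Q_\nu$ is the quantile function of $\nu$. The sup norm on $Y$ is $\|\cdot\|_Y$. Given channels $\phi_i$, we put $Y_i=\phi_i(Y)$ and $L_i(t)=\{\phi_i=t\}$. A *window* is a nondegenerate closed interval with rational ends. A *continuum* is a compact connected set with more than one point.

## 2 Learning distribution functions from channels

Fix continuous channels $\phi_1,\dots,\phi_m:\mathcal K\to\mathbb R$ and a continuous $h:\mathcal K\to\mathbb R^q$. For $K\ge1$, the features of $\mu$ are
$$q_{i,k}=Q_{\phi_{i\#}\mu}\Big(\frac k{K+1}\Big)\quad(1\le k\le K),\qquad M_{i,k}=\int_{\{\phi_i>q_{i,k}\}}h\,d\mu\quad(0\le k\le K),$$
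where $q_{i,0}$ is a fixed number below the range of $\phi_i$. The $M_{i,k}$ are unnormalized cross-superquantiles. The case $h=0$ uses quantiles alone.

The network applies a feedforward ReLU network $\Phi$ to these features. It is *universal* if every continuous $V:\mathcal P(\mathcal K)\to\mathbb R$ can be approximated uniformly by varying $K$ and $\Phi$.

**Proposition 2.1.** *The following are equivalent.*

1. *The network is universal.*
2. *No nonzero signed measure $\sigma$ has $\phi_{i\#}\sigma=0$ and $\phi_{i\#}(h\sigma)=0$ for all $i$.*
3. *The sums $\sum_i\big(a_i\circ\phi_i+\langle h,b_i\circ\phi_i\rangle\big)$, with $a_i,b_i$ continuous, are dense in $C(\mathcal K)$.*

*Proof.* Statements 2 and 3 are equivalent by the Hahn–Banach theorem. If 2 fails, the normalized positive and negative parts of $\sigma$ have the same features for every $K$. They differ in some moment, so 1 fails.

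Assume 3. Fix $q_{i,K+1}$ above the range of $\phi_i$ and put $M_{i,K+1}=0$. The open intervals between consecutive quantiles have mass at most $1/(K+1)$. So for Lipschitz $a,b$, uniformly in $\mu$,
$$\int\big(a(\phi_i)+\langle h,b(\phi_i)\rangle\big)d\mu=\sum_{k=1}^{K+1}\Big(\frac{a(q_{i,k})}{K+1}+\langle M_{i,k-1}-M_{i,k},b(q_{i,k})\rangle\Big)+O(1/K).$$
Hence every $\int f\,d\mu$ is uniformly close to a continuous function of the features for all large $K$. So is $V$, by the Stone–Weierstrass theorem. The features are bounded, and the finite-dimensional universal approximation theorem [4] gives $\Phi$. ∎

**Theorem 2.2.** *Let $d\ge2$ and let $h:\mathcal K\to\mathbb R^q$ be continuous. The least number of fixed continuous channels giving a universal network is $2d$ if $h$ is constant on no nonempty open set, and $2d+1$ otherwise.*

*Proof.* We use Proposition 2.1. Kolmogorov's $2d+1$ channels always suffice. By Theorem 4.2 with $p=(1,h)$, fewer than $2d$ never do. In the first case $2d$ suffice by Theorem 3.1. In the second they do not, by Theorem 4.3 applied to a cube on which $h$ is constant. ∎

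**Remark 2.3.** The moments must be conditional. Theorem 4.3, applied to disjoint cubes, gives an infinite-dimensional space of measures invisible to $2d$ channels. So appending finitely many ordinary moments to the quantiles saves no channel.

**Remark 2.4.** Weights do not help exact representation. If every continuous function were a sum $\sum_{i\le2d}\langle p,g_i\circ\phi_i\rangle$, the open mapping theorem would give $\|\sigma\|\le C\sum_i\|\phi_{i\#}(p\sigma)\|$. This fails for the measure of Theorem 4.3 on a cube where $p$ is nearly constant.

## 3 The network with $2d$ channels

**Theorem 3.1.** *Let $h:\mathcal K\to\mathbb R^q$ be continuous and constant on no nonempty open set. Then the network is universal for a residual set of $(\phi_1,\dots,\phi_{2d})\in C(\mathcal K)^{2d}$.*

*Proof.* **Step 1: coverings.** An *$\varepsilon$-system* consists of finite families $\mathcal C_0,\dots,\mathcal C_{2d}$, each made of disjoint compact cells of diameter less than $\varepsilon$, with unions $U_0,\dots,U_{2d}$. We require that every point lie in at least $d+1$ of the $U_i$, and that $h$ map distinct cells of $\mathcal C_0$ to disjoint sets.

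Such systems exist. Take disjoint, finely spaced finite sets $A_1,\dots,A_{2d}\subset(0,1)$, and let $\Gamma_i$ be the set of points having a coordinate in $A_i$. Each point lies in at most $d$ of the $\Gamma_i$. Those lying in exactly $d$ form a finite interior set $Z$. After moving the $\Gamma_i$ by one small homeomorphism of $\mathcal K$, we may assume that $h$ is injective on $Z$.

Let $\mathcal C_0$ consist of small closed balls around the points of $Z$. For $i\ge1$, let $U_i$ be the complement of a thin open neighbourhood of $\Gamma_i$, divided according to the components of $\mathcal K\setminus\Gamma_i$. For thin enough neighbourhoods this is an $\varepsilon$-system.

Consider the tuples for which, in some $\varepsilon$-system, each $\phi_i$ maps distinct cells of $\mathcal C_i$ to disjoint sets. They form an open set. It is dense, because on a fine system a small change makes $\phi_i$ equal to distinct constants on the cells. Take a tuple with this property for every $\varepsilon=1/n$, and denote the unions by $U_i^n$.

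**Step 2: each channel covers half of the mass.** Suppose that $\sigma$ violates statement 2 of Proposition 2.1. After scaling, $\sigma=sP$ with $P$ a probability and $s=\pm1$. Write $\mathbb E$ for expectation under $P$, and put $\phi_0=h$.

The function $s$ is an $L^1(P)$ limit of continuous functions bounded by 1, and the cells shrink. So there are Borel functions $s_i^n$ of $\phi_i$ with $|s^n_i|\le1$ and $\mathbb E[1_{U_i^n}|s-s_i^n|]\to0$. Likewise there are uniformly bounded Borel functions $h_i^n$ of $\phi_i$ with $\|h-h_i^n\|_{U_i^n}\to0$.

For $i\ge1$ let $\chi_i^n=(1+ss_i^n)/2$. Then $\mathbb E\chi_i^n=1/2$, and the negative part of $\chi_i^n-1_{U_i^n}$ tends to zero in $L^1$. Since $\sum_{i\ge1}1_{U_i^n}\ge d+1-1_{U_0^n}$, it follows that
$$\chi_i^n-1_{U_i^n}\to0,\qquad \sum_{i\ge1}1_{U_i^n}\to d,\qquad 1_{U_0^n}\to1\qquad\text{in }L^1(P).$$

**Step 3: the variance identity.** Put $w=2\langle h,h_i^n\rangle-|h_i^n|^2=|h|^2-|h-h_i^n|^2$. The assumption on $\sigma$ gives $\mathbb E[ss_i^nw]=0$. Therefore
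$$\mathbb E[1_{U_i^n}|h|^2]=\mathbb E[\chi_i^nw]+o(1)=\tfrac12\mathbb E|h|^2-\tfrac12\mathbb E|h-h_i^n|^2+o(1).$$
Sum over the $2d$ channels. The terms $d\,\mathbb E|h|^2$ cancel, so $h_1^n\to h$ in $L^2(P)$. For continuous $f$ we get $\mathbb E[sf(h)]=\lim\mathbb E[sf(h_1^n)]=0$, that is, $h_\#\sigma=0$. But $s_0^n$ is a function of $h$, and $\mathbb E[ss_0^n]\to1$ by Step 2. This is a contradiction. ∎

## 4 The lower bounds

From now on limits are taken along a fixed free ultrafilter, and "almost all $n$" refers to it. Real sequences then have limits in $[-\infty,\infty]$, and sequences of compact sets have Hausdorff limits.

### 4.1 Dimension and general position

We use the following facts about compact metric spaces; see [2] for dimension theory and [3] for continua.

- **Pieces** (Alexandroff; see [6, Theorem 2.6]). A space of finite dimension at least $e\ge1$ contains an $e$-dimensional compact set $Y$ with the following property. For any two disjoint closed subsets of $Y$ with nonempty interiors, there is $\varepsilon>0$ such that no partition between them maps, with fibres of diameter less than $\varepsilon$, into a space of dimension at most $e-2$. We call $Y$ an *$e$-piece*. The 1-pieces are the continua.
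- An $e$-piece is connected, and is not the union of two proper closed sets meeting in dimension at most $e-2$. Its nonempty open subsets contain $e$-pieces. The non-extreme levels of a continuous real function on it have dimension at least $e-1$.
- A finite union of closed sets of dimension less than $e$ has dimension less than $e$.
- **Covers.** An *$(e,\varepsilon)$-cover* of a compact subset consists of $e$ finite families of open sets of diameter less than $\varepsilon$ that together cover it, the sets in each family being disjoint. By shrinking, their closures may be taken disjoint. A compact set has such covers for all $\varepsilon$ if and only if its dimension is less than $e$ [9]. The nerve of such a cover has dimension less than $e$.
- If a continuum meets a closed set without being contained in it, each component of the intersection reaches the boundary of that set. If no continuum in a closed set $Z$ joins two disjoint closed sets, some partition between them misses $Z$.

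A $d$-piece $X$ with $m\in\{2d-1,2d\}$ channels is in *general position* if there is a countable set $\Sigma\subset\mathbb R$ such that:

- **(G1)** every channel varies on every $d$-piece, and at least two vary on every continuum;
- **(G2)** for $1\le k<d$, at most $2k-1$ channels are constant on any $(d-k)$-piece, except perhaps on continua whose constant values all lie in $\Sigma$.

**Lemma 4.1.** *Let $X$ be in general position and let $Y\subset X$ be a $d$-piece.*

*(a) The preimage of a closed nowhere dense set under a channel is nowhere dense.*

*(b) For any numbering of the channels there are distinct indices $i_1,\dots,i_d$, with $i_1=1$ and $i_{k+1}\le2k$, having the following property. For each $k\le d$, all fibres of $(\phi_{i_1},\dots,\phi_{i_k})|_Y$ over some open box have dimension at least $d-k$. In particular, with $S=\{i_1,\dots,i_d\}$, the image of $Y$ in $\mathbb R^S$ contains a box.*

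*(c) For each $a$ there are an open interval $I$ and $\varepsilon>0$ such that $Y\cap L_a(t)$ has no $(d-1,\varepsilon)$-cover for any $t\in I$.*

*(d) Let $U_i\subset\mathbb R$ be open, with $W=\bigcap\phi_i^{-1}(U_i)$ nonempty. Suppose that $W$ is dense in every open set on which some $2d-2$ channels take their values in the corresponding $U_i$. Then $W$ is dense in $X$.*

*Proof.* (a) A $d$-piece in the preimage would be connected, hence contained in one level.

(b) The case $k=1$ follows from (G1). Suppose the box is given for some $k<d$, and take $b$ in it with $b_1\notin\Sigma$. The fibre over $b$ contains a $(d-k)$-piece. By (G2), some $\phi_l$ with $l\le2k$ varies on this piece. So the fibre over $(b,t)$ has dimension at least $d-k-1$ for an interval of values $t$ of $\phi_l$.

For each $l$, the set of $(b,t)$ with such a fibre is an $F_\sigma$, because a cover of one fibre also covers the nearby fibres. By the Kuratowski–Ulam theorem one of these sets is not meagre, and so it has an interior point.

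(c) For fixed $\varepsilon$ the set of such $t$ is closed. These sets cover the interior of $Y_a$, and Baire's theorem applies.

(d) Put $A=\overline W$ and $A'=\overline{X\setminus A}\ne X$. At a point of $A\cap A'$, at most $2d-3$ channels take values in their $U_i$. The others take values in the nowhere dense sets $\partial U_i$. At least $2d-2$ channels vary on every $(d-1)$-piece, so $\dim(A\cap A')\le d-2$. Hence $A=X$. ∎

If $w_1\ge\dots\ge w_m$, the set $S$ of (b) satisfies $\sum_Sw_i\ge w_1+w_2+w_4+\dots+w_{2d-2}$. Consequently
$$\sum_{i\in S}w_i-\sum_{i\notin S}w_i\ \ge\ \begin{cases}w_1&\text{if }m=2d-1,\\ w_1-w_{2d}&\text{if }m=2d.\end{cases}\tag{4.1}$$

### 4.2 The case of arbitrary conditional moments

**Theorem 4.2.** *Let $X$ be a compact metric space of finite dimension $d\ge2$. Let $p:X\to\mathbb R^r$ and $\phi_1,\dots,\phi_{2d-1}:X\to\mathbb R$ be continuous. Then the closure of the space of sums*
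$$Tg=\sum_i\langle p,g_i\circ\phi_i\rangle,\qquad g_i\in C(\mathbb R,\mathbb R^r),$$
*has infinite codimension in $C(X)$.*

The case of fewer channels follows by adding constant ones.

*Proof.* Suppose that the codimension is finite, with $d$ as small as possible. Finite codimension survives restriction to a closed subset and deletion of constant channels. So we may take $X$ to be a $d$-piece. We will show that a sum which is small away from one point must also be small near it, up to finitely many linear conditions.

**Step 1: general position.** By minimality, at least $2e$ channels vary on every $e$-piece for $2\le e<d$. At least one varies on every continuum, since a continuum carries infinitely many independent continuous functions.

Call a continuum an *$a$-continuum* if only $\phi_a$ varies on it. Its levels contain no continuum, so it has dimension one. There cannot be $r+1$ disjoint $a$-continua whose images share an interval. Indeed, each $t$ in that interval would give a nonzero measure on $r+1$ points of $L_a(t)$ annihilating the terms with channel $a$. The other terms span a finite-dimensional space on these continua, so the codimension would be infinite.

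If $a$-continua exist, take a largest disjoint family of them whose images share an open interval $I$. Replace $X$ by a $d$-piece in $\phi_a^{-1}(I)$ disjoint from the family. This piece contains no $a$-continuum. Do this for every $a$.

Now (G2) holds without exceptions. If a channel were constant on a $d$-piece, a level of another channel would contain a $(d-1)$-piece with two constant channels. So (G1) holds too.

**Step 2: recovering the coefficients.** For a $d$-piece $Y$, let $s_a(Y)$ be the least $s$ such that $p(Y\cap L_a(t))$ has rank at most $s$ for residually many $t$. This is monotone in $Y$. After shrinking $X$, we may assume that $s_a(Y)=s_a(X)=:s_a$ for all $Y$ and $a$.

Let $D_a$ be the residual set of $t$ for which $p(L_a(t))$ has rank at most $s_a$. Let $\Pi_{a,t}$ be the orthogonal projection onto its span.

We claim that every nonempty open set $O$ contains a *frame* for channel $a$. A frame consists of open sets $O^1,\dots,O^{s_a}\subset O$, compact sets $Y^j\subset O^j$, an open interval $I\subset O_a$, and constants $\varepsilon,C$. We require that $Y^j\cap L_a(t)$ have no $(d-1,\varepsilon)$-cover for $t\in I$, and that
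$$|\Pi_{a,t}v|\le C\max_j|\langle p(y_j),v\rangle|\qquad\big(t\in I\cap D_a,\ y_j\in O^j\cap L_a(t),\ v\in\mathbb R^r\big).\tag{4.2}$$

Indeed, for a non-meagre set of $t$, the set $O\cap L_a(t)$ contains $s_a$ points with independent values of $p$. For each member $O'$ of a countable base, the intervals given by Lemma 4.1(c) for the pieces in $O'$ cover $O'_a$ up to a nowhere dense set. Choose $t$ outside all these nowhere dense sets, and take for the $O^j$ small basic neighbourhoods of the $s_a$ points. The vectors $p(y_j)$ are then uniformly independent. They span the range of $\Pi_{a,t}$ when $t\in D_a$, which gives (4.2). If $s_a=0$, any interval in $O_a$ will do.

The union $G_a$ of the intervals of all frames is open and dense in $X_a$.

**Step 3: a concentrating sequence.** Choose $x_0\in X$ and windows $J_i\subset G_i$ containing $\phi_i(x_0)$ in their interiors. Fix a dense sequence in $X$.

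Requiring each term $u_i=\langle p,g_i\circ\phi_i\rangle$ to vanish at the first $n$ points of this sequence keeps the codimension finite. So there is such a $g^n$ with $Tg^n$ within $1/n$ of a function of norm one supported within distance $1/n$ of $x_0$.

Put $\lambda_i^n(J)=\sup_{t\in J\cap D_i}|\Pi_{i,t}g_i^n(t)|$. The set $\phi_i^{-1}(D_i)$ is dense, so for open $J$
$$|u_i^n|\le\|p\|_X\,\lambda_i^n(J)\quad\text{on }\phi_i^{-1}(J).\tag{4.3}$$
Hence $\max_i\lambda_i^n(J_i)$ is bounded below for large $n$. Dividing by it, we obtain
$$\max_i\lambda_i^n(J_i)=1,\qquad \sum_iu_i^n\to0\ \text{ uniformly on compact subsets of }X\setminus\{x_0\}.$$

For $0<\eta\le\infty$, let $U_i^\eta$ be the union of the open intervals $J$ with $\lim\lambda_i^n(J)<\eta$. Suppose that on some open set all channels but $\phi_a$ take values in their $U_i^\infty$. Then $u_a^n$ is locally bounded there away from $x_0$, and each frame in such a neighbourhood has its interval in $U_a^\infty$. By Lemma 4.1(d), the set $W=\bigcap\phi_i^{-1}(U_i^\infty)$, which contains $x_0$, is dense.

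**Step 4: the terms vanish at generic points.** Define
$$\overline u_i(x)=\inf_{O\ni x}\lim_n\Big(\sup_Ou_i^n\Big),\qquad \underline u_i(x)=\sup_{O\ni x}\lim_n\Big(\inf_Ou_i^n\Big),$$
over open sets $O$. These functions are semicontinuous. The vanishing conditions give $\underline u_i\le0\le\overline u_i$.

Let $x\in W\setminus\{x_0\}$ be a point of continuity of all of them. Such points are dense. Number the channels so that $w_i=\overline u_i(x)-\underline u_i(x)$ decreases, and fix $\eta>0$.

Take a neighbourhood $O\not\ni x_0$ of $x$ on which $\overline u_i$ and $\underline u_i$ vary by less than $\eta$. Since $x\in W$ and $p$ is continuous, we may also assume that, for almost all $n$, $u_i^n$ varies by less than $\eta$ on each $O\cap L_i(t)$ with $t\in D_i$.

Lemma 4.1(b) gives a piece $Y\subset O$ and an open box $\prod_SI_i$ in its image. For $i\in S$, choose $y_i^n\in O$ with $\phi_i(y_i^n)\in I_i\cap D_i$ and $\lim u_i^n(y_i^n)\ge\overline u_i(x)-\eta$. Some $z^n\in Y$ has $\phi_i(z^n)=\phi_i(y_i^n)$ for all $i\in S$. Evaluating the sum at $z^n$ gives
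$$\sum_{i\in S}\overline u_i(x)+\sum_{i\notin S}\underline u_i(x)\le4d\eta .$$
Add the same inequality for $-g^n$. By (4.1), $w_1\le8d\eta$. Thus $\overline u_i(x)=\underline u_i(x)=0$ for every $i$.

Now fix a frame for channel $a$, an open subinterval $I^0$ of its interval, and $\eta>0$. The set $O^1\cap\phi_a^{-1}(I^0)$ has an open subset on which $|u_a^n|\le\eta$ for almost all $n$. The image of this subset contains an open interval $I^1$. Repeat with $O^2$ and $I^1$, and so on. On the last interval (4.2) gives $\lim\lambda_a^n\le C\eta$. The constant $C$ depends only on the frame, so $U_a^\eta$ is dense in $X_a$ for every $\eta>0$.

**Step 5: the contradiction.** Choose $a$ and $t_n\in J_a\cap D_a$ with $|\Pi_{a,t_n}g_a^n(t_n)|\ge1/2$ for almost all $n$. The limit $t$ lies in the interval of a frame. Each set $\lim\big(Y^j\cap L_a(t_n)\big)\subset L_a(t)$ has no $(d-1,\varepsilon)$-cover, so it has dimension at least $d-1$.

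By (G2), the points of $L_a(t)$ at which some other channel lies outside its $U_i^\eta$ form a set of dimension at most $d-2$. So there are $y_j^n\in Y^j\cap L_a(t_n)$ whose limits avoid this set and $x_0$. By (4.3), $\lim|u_a^n(y_j^n)|\le2d\|p\|_X\eta$. Then (4.2) gives $1/2\le2dC\|p\|_X\eta$ for every $\eta>0$, which is absurd. ∎

### 4.3 The case of quantiles alone

**Theorem 4.3.** *Let $X$ be a compact metric space of finite dimension $d\ge2$. For any $2d$ continuous channels there is a nonzero signed measure $\sigma$ on $X$ with $\phi_{i\#}\sigma=0$ for all $i$.*

Suppose not, with $d$ as small as possible, and take $X$ to be a $d$-piece. Put $m=2d$. The channels separate points, so we may assume that $X\subset(0,1)^m$ with the sup metric, and that $\phi_i(x)=x_i$. The sums $Tg=\sum g_i(x_i)$, with $g\in C([0,1])^m$, are dense in $C(Y)$ for every compact $Y\subset X$.

Here (4.1) forces the amplitudes of the $g_i$ to be equal, but not zero. We prove this equality in Proposition 4.10, and then conclude by counting sign changes.

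#### Tests and curves

Applying the Borsuk–Ulam theorem to a linear approximate lifting $f\mapsto g$ gives the following.

> **(BU)** Suppose that $k$ odd continuous real functions of $g$ are given, and that $\mathcal F\subset C(Y)$ is a subspace of finite dimension greater than $k$. For every $\varepsilon>0$, they have a common zero $g$ with $\|Tg-f\|_Y\le\varepsilon$ for some $f\in\mathcal F$ of norm one.

A *test* is an odd, continuous, positively homogeneous real function of $g$. We say that $g$ *passes* it if it vanishes at $g$. An example is the *balance test* $\max_Jg_i+\min_Jg_i$.

**Lemma 4.4.** *Let $J_l$, $l\in R$, be windows. There are finitely many tests with the following property. If $g$ passes them, and a continuum $C\subset[0,1]^m$ meets the box $\{x_l\in J_l,\ l\in R\}$ and has $C_l\supset J_l$ for all $l\in R$, then for some $x\in C$ and $j\in R$*
$$g_j(x_j)=\max_{l\in R}|g_l(x_l)|.$$

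*Proof.* Let $\theta=\max_l\|g_l\|_{J_l}$, and take the balance tests on the $J_l$. For the right end $b$ of $J_l$ put
$$\alpha(g)=\max_{s\in[b,1]}\Big(\min\big\{-\theta-g_l(s),\ \theta-\max_{[b,s]}g_l\big\}\Big)_+ .$$
This is positive exactly when $g_l$, followed from $b$, falls below $-\theta$ before it reaches $\theta$. So $\alpha(g)$ and $\alpha(-g)$ are never both positive, and the test $\alpha(g)-\alpha(-g)$ makes both zero. Do the same at the left end.

Extend each $J_l$ in both directions to the first point where $g_l=\theta$, or else to the end of $[0,1]$. On the extended box, $|g_l|\le\theta$ for all $l\in R$. If $C$ leaves this box, it meets a face on which some $g_j=\theta$. Otherwise use a value in some $J_j$ at which $g_j=\theta$. ∎

A *curve* is a sequence of continua $C^n\subset X$ whose limit $C$ is not a point. A *subcurve* is a curve made of subcontinua of the $C^n$. A curve is *reduced* if the set $R$ of coordinates varying on its limit is the same for all its subcurves.

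Every neighbourhood of a point of $C$ contains a subcurve, and hence a reduced one. Treating one coordinate at a time gives:

> **(A)** Given closed nowhere dense sets $N_l$, a reduced curve has a subcurve on whose limit $x_l\notin N_l$ for every $l\in R$.

Take for $N_l$ the two ends of $C_l$. We see that Lemma 4.4, with fixed windows, applies to almost all terms of a reduced curve.

A continuum is *planar* if exactly two coordinates vary on it. For closed sets $N=(N_i)$, let $\mathcal S(N)$ be the closed set of $x\in X$ having at most two coordinates $x_i\notin N_i$.

**Lemma 4.5.** *Let the $N_i$ be closed and nowhere dense.*

*(a) At least two coordinates vary on every continuum in $X$.*

*(b) Every continuum in $\mathcal S(N)$ contains a planar one.*

*(c) There is no infinite disjoint family of continua in $X$, with diameters bounded below, that are all planar or all contained in $\mathcal S(N)$.*

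*Proof.* (a) Otherwise $X$ contains a segment parallel to some axis $a$. Take a $d$-piece disjoint from the segment whose $a$-th projection lies in that of the segment. By Theorem 4.2, this piece carries a nonzero measure whose other marginals vanish. Subtract the lift of its $a$-th marginal to the segment. All marginals now vanish, a contradiction.

(b) Given a curve in $\mathcal S(N)$, apply (A) to a reduced subcurve. On almost all terms of the result, two coordinates avoid $N$. The others therefore stay in $N$ and are constant. This proves (b), and reduces (c) to the planar case.

(c) An infinite family gives a curve, almost all of whose terms vary in the same two coordinates $a,b$. It is reduced by (a). Take two subcurves with disjoint limits, and let $k_0$ be the total number of their tests in Lemma 4.4. Keep $k>k_0$ indices $n$ for which the lemma applies and the two subcontinua are disjoint.

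Add $k$ tests saying that $\sum_{l\ne a,b}g_l(x_l)=0$ on each retained $C^n$. Apply (BU) to the functions that are constant on each of the $2k$ subcontinua. On each of them $Tg=g_a+g_b$ takes a value $\ge0$ and a value $\le0$, by Lemma 4.4 for $g$ and $-g$. Hence $\|f\|\le\varepsilon$, a contradiction. ∎

By (c), the constant values of planar continua form a countable set $\Sigma$. Together with Theorem 4.2 and the minimality of $d$, this shows that $X$ is in general position.

A *$\delta$-grid* of a piece $Y$ consists of finite sets cutting each $Y_i$ into intervals of length at most $\delta$. On a level $L_a(t)$, the *grid coordinates* of a point are its coordinates other than $x_a$ that belong to the grid. The open faces with a given number of grid coordinates are mutually separated. Therefore:

> **(F)** A compact subset of $Y\cap L_a(t)$ whose points have fewer than $e$ grid coordinates has an $(e,2\delta)$-cover.

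**Lemma 4.6.** *Let $Y$ be a $d$-piece and $a\ne l$. There are an open interval $I$, a window $I'$ and $\delta>0$ with the following property. For every $t\in I$ and every $\delta$-grid, $Y\cap L_a(t)$ contains a continuum $C$ with $C_l\supset I'$ whose points all have at least $d-2$ grid coordinates.*

*Proof.* Let $t\notin\Sigma$ be interior to $Y_a$. The level contains a $(d-1)$-piece $M$, on which $x_l$ varies. Choose $I'=[s,s']$ in the interior of $M_l$.

Suppose the continuum does not exist for some $\delta$-grid. Then some partition of $M$ between $\{x_l\le s\}$ and $\{x_l\ge s'\}$ has only points with fewer than $d-2$ grid coordinates. By (F) and the definition of a piece, this is impossible for small $\delta$. For fixed $I'$ and $\delta$, the set of suitable $t$ is closed. Baire's theorem gives $I$. ∎

A *bundle* in a $d$-piece $Y$ consists of:

- disjoint index sets $S'$ and $R$, with $|S'|=d-1$ and $|R|\ge3$;
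- $7m$ disjoint boxes $B\subset\mathbb R^{S'}$;
- $50m$ boxes $W\subset\mathbb R^R$, whose sides are disjoint on each axis.

All sides are windows in the sets $Y_i$. Over each point of each $B$, we require $Y$ to contain a continuum, called a *strand*, whose coordinates outside $R$ are constant and whose projection meets every $W$.

**Lemma 4.7.** *(a) Every $d$-piece contains a bundle with a prescribed index $a$ in $S'$.*

*(b) Let $E_l$, $l\in R$, be finite sets such that every $W$ has a side meeting the corresponding $E_l$. Choose a sequence of strands over each $B$. These $7m$ curves cannot all have the following property:*

> **(V)** *if $C$ is the limit of a subcurve and $t\in E_l$ is interior to $C_l$, then some $x\in C$ has $x_l=t$ and $x_j\in E_j$ for all $j\in R$.*

*Proof.* (a) Use Lemma 4.1(b) with $a$ numbered first and $k=d-1$. Over a point $b$ with $b_a\notin\Sigma$, take a continuum whose set $R$ of varying coordinates is minimal. Then $|R|\ge3$. By (A), it has $50m$ points whose $R$-coordinates are distinct and interior to the $Y_l$. Surround them by boxes $W$. For fixed $R$ and boxes, the set of $b$ admitting a strand is closed. By Baire's theorem one such set has an interior point.

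(b) On each axis, count the points of $E_l$ strictly between the lowest and the highest side. Let $N$ be the largest count. At least $48m$ boxes $W$ have no extreme side. Their sides contain at most $mN$ points of the $E_l$ in all, and at least one per box. So $N\ge48$, and the sides of some $W$ contain at most $N/48$ points.

Extend each side of this $W$, in both directions, to the $\lfloor N/4\rfloor$-th next point of $E_l$, or to infinity if there is none. Each new side contains fewer than $N$ points, so every strand leaves the new box. Every strand therefore has a subcontinuum in the new box joining $W$ to its boundary.

By (V), each limit of these subcontinua contains at least $\lfloor N/4\rfloor-2\ge N/6$ points with all $R$-coordinates in the $E_l$. We obtain at least $7mN/6$ distinct points. For a measure on them, at most $mN$ equations cancel the $R$-marginals. The other marginals vanish if the mass on each limit is zero, which adds $7m$ equations. Since $7mN/6>mN+7m$, some nonzero measure has all marginals zero, a contradiction. ∎

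#### Equality of the amplitudes

List the countably many tests of Lemma 4.4, over all choices of windows, together with the evaluations $g_i(c)$ for $c\in\Sigma$. A sequence $g^n$ is *admissible* if $\|Tg^n\|_X\to0$ and each listed test is passed for almost all $n$.

For a real sequence $\theta=(\theta_n)$, let $E_i(\theta)$ be the closed set of $t\in X_i$ such that $\|g_i^n\|_J\ge\theta_n-o(1)$ for every window $J$ with $t$ in its interior. By the balance tests and a diagonal choice, such a $t$ is a limit of points $t_n$ with $g_i^n(t_n)\ge\theta_n-o(1)$.

A curve is *$\theta$-heavy* if there are sets $A_i^n$ of bounded cardinality, on which $g_i^n\ge\theta_n-o(1)$, such that every point of $C^n$ has at least $d-1$ coordinates $x_i\in A_i^n$.

In the next two lemmas $g^n$ is admissible, and $\Omega_n\ge\theta_n$ bounds all $|g_i^n(x_i)|$ on the set considered. We put
$$\theta'=\Omega-(d-1)(\Omega-\theta),\qquad\theta''=(\theta')'.$$
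When $d=2$ we have $\theta'=\theta$, and no bound $\Omega$ is needed.

**Lemma 4.8.** *The limit $C$ of a $\theta$-heavy curve lies in the closure of the union of $\prod E_i(\theta')$ and of those planar subcontinua of $C$ whose constant values lie in the sets $E_i(\theta')$. In particular $C\subset\mathcal S(E(\theta'))$.*

*Proof.* Near any point of $C$, take a reduced subcurve whose $R$-coordinates avoid the limits of the $A_l^n$. Let $x^n$ and $j\in R$ be given by Lemma 4.4. At $x^n$, some $d-1$ terms with indices outside $R$ are at least $\theta_n-o(1)$. For any $b\in R\setminus\{j\}$, the terms $j$ and $b$ have a nonnegative sum. Since $Tg^n(x^n)\to0$, each of the remaining $d-1$ terms is at most $-\theta'_n+o(1)$.

So the constant values lie in the sets $E_i(\theta')$. If $|R|\ge3$, vary $b$ and use that the term $j$ dominates. This gives $\lim x^n\in\prod E_i(\theta')$. ∎

**Lemma 4.9.** *Let $O$ be nonempty and open, and let $a$ be an index. There are finitely many windows $J\subset O_i$, all with $i=a$ when $d=2$, having the following property. If $\|g_i^n\|_J\ge\theta_n-o(1)$ on all of them, then some $E_i(\theta'')\cap O_i$ contains an interval.*

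*Proof.* Apply Lemma 4.6 to each coordinate in turn, each time shrinking the open set so that this coordinate stays in the interval $I$. In the last open set take a piece $Y$ and a bundle with $a\in S'$. Our windows are the sides of the boxes $B$ and, if $d\ge3$, short windows whose maximizers form the grids required by Lemma 4.6.

Suppose the conclusion fails, and put $E_i=E_i(\theta')\cap Y_i$. Each $t\in E_i$ gives, by Lemma 4.6, a $\theta'$-heavy curve with limit in $L_i(t)$. These limits lie in a fixed compact subset of $O$ and have diameters bounded below. By Lemmas 4.8 and 4.5(c), the sets $E_i$ are finite.

In each $B$, take the point whose coordinates maximize the $g_i^n$. The strands over these points form $\theta$-heavy curves. By Lemma 4.8, each limit lies in finitely many planes whose $m-2$ constant values belong to $\Sigma\cap E_i$. Since $|R|\ge3$, every $W$ has a side meeting its $E_l$.

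We check (V). Take $t_n\to t$ with $g_l^n(t_n)\ge\theta'_n-o(1)$, and points $x^n$ of the limit $C$ with $x_l^n=t_n$. Almost all of them lie in one of the planes, and the terms with constant coordinates vanish there by the tests. The coordinate $l$ is not one of these, for otherwise $\lim\theta'_n\le0$ and $E_l=Y_l$. So the only other varying term is at most $-\theta'_n+o(1)$, and $\lim x^n\in\prod E_i$. This contradicts Lemma 4.7(b). ∎

**Proposition 4.10.** *There are open dense sets $G_i\subset X_i$ with the following property. For any windows $J\subset G_i$ and $J'\subset G_j$, there are finitely many tests and a constant $C$ such that every $g$ passing them satisfies*
$$\big|\,\|g_i\|_J-\|g_j\|_{J'}\big|\le C\|Tg\|_X .$$

*Proof.* It suffices to prove that the left side tends to zero along every admissible sequence. Indeed, if the estimate failed with the first $n$ tests and $C=n$, scaling would give an admissible sequence with left side one.

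**Step 1: the sets $G_a$.** If $d\ge3$, let $G_a$ be the union of the intervals of Lemma 4.1(c).

If $d=2$, call $E(\theta)$ *thin* if it comes from an admissible sequence and its four sets are nowhere dense. Let $G_a$ be the interior of the set of points of $X_a$ that lie in $E_a$ for no thin $E$. To prove density, we show that $G_a$ contains every $t\notin\Sigma$ lying in an interval of Lemma 4.6.

Otherwise there are thin $E^k$ and points $t_k\in E_a^k$ tending to $t$. Lemmas 4.6 and 4.8 give continua in $L_a(t_k)\cap\mathcal S(E^k)$ with diameters bounded below. Their limit lies in $L_a(t)\cap\mathcal S(\lim E^k)$, and it contains no planar continuum. By Lemma 4.5(b), some $\lim E_l^k$ contains an open interval $I$.

Apply Lemma 4.9 to $\{x_l\in I\}$ and the index $l$. For almost all $k$, the set $E_l^k$ meets the interior of each of its windows. So $E^k$ is not thin, a contradiction.

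**Step 2: bounded deficits.** Fix an admissible sequence. Choose windows $P_i\subset G_i$ such that $O=X\cap\prod\operatorname{int}P_i$ is nonempty, and put $\Omega_n=\max_i\|g_i^n\|_{P_i}$. The *deficit* of a window $J$ is $\Omega_n-\|g_i^n\|_J$. Let $V_n$ be the maximum of 1 and of the deficits of the finitely many windows chosen in this step. These windows all lie in the $P_i$.

By Lemma 4.9 we can shrink $O$ so that $O_a\subset E_a(\Omega-CV)$ for some $a$ and $C\ge1$. For $l\ne a$, apply Lemma 4.6 in $O$ and take $t\in I\setminus\Sigma$. Enlarge $V$ to include windows giving the required grid. We obtain a heavy curve with limit in $L_a(t)$, and this limit contains no planar continuum. By Lemma 4.8, $I'\subset E_l(\Omega-C'V)$.

Shrink $O$ again and repeat for each $l$. In the end $O_i\subset E_i(\Omega-CV)$ for all $i$ and some $C$.

**Step 3: generic deficits are equal.** Define, with values in $[-\infty,\infty]$,
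$$r_i(J)=\lim\frac{\Omega_n-\|g_i^n\|_J}{V_n},\qquad\rho_i(t)=\sup\{r_i(J):t\in\operatorname{int}J\}.$$
The functions $\rho_i$ are lower semicontinuous, and $0\le\rho_i\le C$ on $O_i$.

Suppose that $x^n\to x$ in $X$, that $|S|=d$, and that $\lim(\Omega_n-g_i^n(x_i^n))/V_n\le c_i\in\mathbb R$ for $i\in S$. Since $Tg^n(x^n)\to0$,
$$\sum_{j\notin S}\rho_j(x_j)\le\sum_{i\in S}c_i,\tag{4.4}$$
provided no term on the left is $-\infty$.

Call $x$ *regular* if each $\rho_i$ is continuous at $x_i$. Regular points are dense by Lemma 4.1(a). Suppose that at a regular point at most two of the $\rho_i(x_i)$ are infinite, and number them increasingly. The set $S$ of Lemma 4.1(b) contains $1,2$ and omits $2d-1,2d$.

Apply (4.4), with maximizers on the sides of the box, in shrinking neighbourhoods of $x$. For some such $S$ we get $\sum_{j\notin S}\rho_j(x_j)\le\sum_{i\in S}\rho_i(x_i)$. So all the values are finite. By (4.1) they are all equal.

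Let $c$ be their common value at one regular point of $O$. For $\eta>0$, Lemma 4.1(d) applies to $U_i=\operatorname{int}\{|\rho_i-c|<\eta\}$. Hence $\rho_i\le c$ on $X_i$, and $N_i^\eta=X_i\cap\{\rho_i\le c-\eta\}$ is closed and nowhere dense.

**Step 4: $\rho_a=c$ on $G_a$.** Suppose that $t\in G_a$ and $\rho_a(t)<c'<c$. Then $t\in E_a(\Omega-c'V)$. If $d=2$ this contradicts Step 1, since $E_i(\Omega-c'V)\subset N_i^{c-c'}$ for all $i$.

Let $d\ge3$. Take $t_n\to t$ with $g_a^n(t_n)\ge\Omega_n-c'V_n-o(1)$. For some $\varepsilon$, almost all $L_a(t_n)$ have no $(d-1,\varepsilon)$-cover. By (G2), the points of $L_a(t)$ having another coordinate in its $N_i^\eta$ form a set of dimension at most $d-2$. Take a $(d-1,\varepsilon/2)$-cover of this set with disjoint closures in each family, and let $U$ be its union.

Form a $\delta$-grid from maximizers of the $g_i^n$ on short windows in the $X_i$. For small $\delta$, some $x^n\in L_a(t_n)\setminus U$ has $d-1$ grid coordinates. Otherwise (F) gives a $(d-1,2\delta)$-cover of $L_a(t_n)\setminus U$. Each of its sets meets at most one set of the corresponding family of the first cover, and merging them gives a $(d-1,\varepsilon)$-cover of the level.

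Now (4.4) gives $d(c-\eta)\le c'+(d-1)c$, which is false for small $\eta$.

**Step 5.** Let $J\subset G_i$ be a window. Then $r_i(J)\le c$. The maximizers on $J$ converge to some $t\in J$, so also $r_i(J)\ge\rho_i(t)=c$. The definition of $\Omega$ now gives $c=0$. Therefore $V_n=1$ for almost all $n$, since otherwise a window of Step 2 would have $r_i(J)=1$. All deficits of windows in the $G_i$ thus tend to zero. ∎

#### End of the proof of Theorem 4.3

**Step 1: controlling a region from outside.** Proposition 4.10 applies to every $d$-piece of $X$. Start with $O=X$, and do the following for $a=1,\dots,m$.

By Lemma 4.1(c), the sets $O\cap L_a(t)$ have diameter at least some $\varepsilon$ for $t$ in an open interval $I$. Choose a $d$-piece $X^a\subset O\cap\{x_a\in I\}$ of smaller diameter, and a window $J_a$ in its set $G_a$. Replace $O$ by the nonempty open set $\{x\in O\setminus X^a:x_a\in\operatorname{int}J_a\}$.

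The final $O$ is disjoint from $X^*=\bigcup X^a$. For $a\ge2$, the first coordinate maps $X^a$ into $J_1$, so the estimates of Proposition 4.10 can be chained. Put $\Omega(g)=\max_i\|g_i\|_{J_i}$. For any finitely many windows $J\subset J_i$, finitely many tests therefore ensure that
$$\max_Jg_i=-\min_Jg_i\ge\Omega(g)-C\|Tg\|_{X^*}.\tag{4.5}$$

**Step 2: the targets.** For $a=1,\dots,m$, use Lemma 4.1(b) to find a piece in $O$ whose projection on $d$ coordinates, including $a$, contains a box of windows. Let $I_a$ be its $a$-th side. In another side choose $3m+1$ disjoint windows. The first $3m$ cut out disjoint compact subsets $Z_{a,1},\dots,Z_{a,3m}$ of the piece. Shrink $O$ by requiring that $x_a\in\operatorname{int}I_a$, and that the other coordinate be interior to the last window.

In the final $O$, choose a piece $Y$ with a bundle. The sets $X^*$, $Z_{a,j}$ and $Y$ are disjoint. Let $k_0$ tests ensure (4.5) for all the windows chosen in this step, and fix an integer $k>k_0+m$.

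Let $\mathcal F$ consist of the functions that vanish on $X^*\cup Y$ and equal $\pi_j(x_a)$ on each $Z_{a,j}$, where $\pi_1,\dots,\pi_{3m}$ are polynomials of degree less than $k$. Its dimension is $3mk$. For $t\in I_a$ define
$$v_{a,n}^\pm(t)=\min_{s\in I_a}\big\{|t-s|+n\big(\Omega(g)\mp g_a(s)\big)\big\}.$$
We ask that each $v_{a,n}^+-v_{a,n}^-$ be orthogonal on $I_a$ to the polynomials of degree at most $2k$. With the tests, this makes $k_0+m(2k+1)<3mk$ odd continuous conditions.

Apply (BU) with $\varepsilon=n^{-2}$ to obtain $g^n$ and $f^n$, and write $\Omega_n=\Omega(g^n)$. The limit of $f^n$ has a nonzero polynomial $\pi=\pi_j$. The functions $v_{a,n}^\pm$ are nonnegative and 1-Lipschitz, and they are bounded by (4.5). Let $v_a^\pm$ be their uniform limits.

**Step 3: sign changes.** Suppose that $s_n\to s$ in $I_a$ and that $\pm g_a^n(s_n)\ge\Omega_n-o(1)$. By (4.5), some point of $Z_{a,j}$ with $x_a=s_n$ has $d$ terms equal to $\pm\Omega_n+o(1)$. The other $d$ terms have modulus at most $\Omega_n$. Hence $\pm\pi(s)\ge0$.

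Apply this to the minimizers defining $v^\pm_{a,n}(t)$. For every $t$ there is $s$ with
$$v_a^\pm(t)=|t-s|+v_a^\pm(s),\qquad\pm\pi(s)\ge0 .$$
On an interval $(\alpha,\beta)$ where $\pi>0$, it follows that
$$v_a^-(t)=\min\{v_a^-(\alpha)+t-\alpha,\ v_a^-(\beta)+\beta-t\}.$$
Since $v_a^+$ is 1-Lipschitz, this interval splits into two on which $v_a^+-v_a^-$ is monotone. The same conclusion holds where $\pi<0$.

So $v_a^+-v_a^-$ changes sign at most $2k$ times, and orthogonality forces it to vanish. The common zero set $E_a$ of $v_a^\pm$ consists of zeros of $\pi$, and is therefore finite.

**Step 4: counting.** For either sign, $E_a$ is the set of limits of sequences $s_n\in I_a$ with $n(\Omega_n\mp g_a^n(s_n))\to0$. By (4.5), these sets meet all the sides of the bundle.

Take the strands over the maximizers in the boxes $B$. Let $t\in E_l$ be interior to the $l$-th range of the limit of a subcurve. Almost all terms of this subcurve contain a point $x^n$ with $x_l^n\to t$ and $n(\Omega_n-g_i^n(x_i^n))\to0$ for the $d$ indices $i\in S=S'\cup\{l\}$. Moreover
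$$\sum_{i\notin S}\big(\Omega_n+g_i^n(x_i^n)\big)=Tg^n(x^n)+\sum_{i\in S}\big(\Omega_n-g_i^n(x_i^n)\big)=o(1/n).$$
The terms on the left are nonnegative, so $\lim x^n\in\prod E_i$. Thus (V) holds for all these curves, contrary to Lemma 4.7(b). ∎

## 5 Conclusion

In dimension $d\ge2$, a universal quantile network with fixed continuous channels needs exactly $2d+1$ of them. Adding conditional moments lowers this number to exactly $2d$, and the conditional mean of one coordinate already achieves this. For bivariate distributions the two numbers are five and four.

The channels of Theorem 3.1 come from a category argument and are only continuous. We obtain no rate in the number of quantiles, and we do not treat channels that are retrained for each accuracy.
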